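# On-Line Multigrid Q-Learning for Lipschitz Control Systems: Nearly Optimal Sample Complexity Without a Contraction Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** A discounted stochastic control problem is considered whose dynamics and rewards are unknown and Lipschitz, and whose state-decision pairs form a compact set of dimension $d$. Let $\gamma$ be the discount factor and $\lambda$ the bound on the expansion of distances in one step. An on-line multigrid variant of Q-Learning is constructed. It uses one trajectory and the Lipschitz constants, and needs neither ergodicity nor the condition $\gamma\lambda<1$. With high probability, simultaneously for all $\varepsilon$, it takes at most $\varepsilon^{-D}$ decisions that are not $\varepsilon$-optimal, up to constant and logarithmic factors, where $D=\max\{d+2,\ d\log\lambda/\log(1/\gamma)\}$. On the same event its Q-value error tends to zero along the trajectory. When the states and decisions range over Euclidean cubes, no learning algorithm has a smaller worst-case exponent.

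**Keywords:** dynamic programming, discretization, stochastic control, Q-Learning, multigrid methods, sample complexity.

## 1. INTRODUCTION

Grid approximations of dynamic programming converge under compactness and Lipschitz assumptions (Bertsekas, 1975; Chow and Tsitsiklis, 1991). The paper from which this work starts, cited as [S], carries this result over to Q-Learning with a simulator. It leaves the on-line case open, because a real system visits different points of a cell in a manner that depends on the learner. This is the problem of perceptual aliasing.

The assumptions of [S] allow nearby trajectories to separate by any factor $\lambda$ per step. If $\gamma\lambda>1$, the optimal value function may be only Hölder continuous, with exponent $\alpha=\log(1/\gamma)/\log\lambda$ (Bernstein and Shimkin, 2010; Harder and Peitz, 2024). Later on-line results cover this case only in part.

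With ergodic exploration, Q-Learning on a grid converges to the solution of an aggregated problem, but the explicit error bound for Wasserstein-Lipschitz transitions requires a contraction condition (Kara *et al.*, 2023; Kara and Yüksel, 2024). Bounds for active exploration are usually based on the smoothness of Q-functions (Pazis and Parr, 2013; Sinclair *et al.*, 2019; Cao and Krishnamurthy, 2020). Smoothness of order $\alpha$ alone cannot give a sample complexity exponent below $d/\alpha+2$. Finite-horizon bounds necessarily have constants exponential in the horizon (Maran *et al.*, 2024). Faster learning is known for deterministic systems (Bernstein and Shimkin, 2010; Yang *et al.*, 2019).

This paper shows that, under the assumptions of [S] with known constants and covering dimension $d$, a multigrid variant of Q-Learning attains on-line the exponent $\max\{d+2,d/\alpha\}$ when $\gamma\lambda>1$, and $d+2$ otherwise (Theorem 6). The exponent is optimal on Euclidean cubes (Theorem 7), and it is strictly below $d/\alpha+2$ whenever $\gamma\lambda>1$. The bound counts mistakes over an infinite run and holds for all accuracies at once, in the sense of Dann *et al.* (2017).

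Several ingredients are borrowed. Telescoping estimates come from multilevel Monte Carlo (Giles, 2008). Related multiscale methods appear in distribution regression (Tang and Yang, 2025) and in planning with a simulator (Belomestny, 2026). Optimistic stages of geometric length, reference functions and clipped error sums are used for finite problems by Zhang *et al.* (2020, 2021).

The new difficulty is that, on-line, different grids learn from value functions of different ages, and the learner cannot return to a state to refresh them. Equation (5) and Theorems 4 and 5 deal with this.

## 2. MARKOV DECISION PROBLEMS AND Q-LEARNING

The state set $S$ and the decision set $U$ are compact metric spaces, scaled so that $S$ has diameter at most 1. At state $x$ the decision lies in a nonempty compact set $U(x)\subset U$. Put $Z=\{z=(x,u):u\in U(x)\}$, with distance $|z-z'|=|x-x'|+|u-u'|$. For $t=1,2,\dots$,

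$$x_{t+1}=f(z_t,w_t),\qquad R_t=g(z_t,w_t)\in[0,1].$$

Given the past, $w_t$ has density $p(\cdot|z_t)$ with respect to a fixed measure. The controller observes states and rewards but does not know $f,g,p$. Its history up to and including $z_t$ is denoted by $\mathcal F_t$. Decision rules may be universally measurable.

Write $r(z)=E\,g(z,w)$, $PV(z)=E\,V(f(z,w))$ and $B=1/(1-\gamma)$, where $0<\gamma<1$. The optimal values lie in $[0,B]$ and satisfy

$$Q^*=r+\gamma PV^*,\qquad V^*(x)=\sup_{u\in U(x)}Q^*(x,u).$$

The loss of a decision is $\Delta(z)=V^*(x)-Q^*(z)$. Put $\Delta_t=\Delta(z_t)$. The *regret* after $T$ steps is $\sum_{t\le T}\Delta_t$.

Q-Learning (Watkins, 1989) on a grid averages, in each cell, the *targets* $R_t+\gamma V(x_{t+1})$, where $V$ is the current value estimate. A rough $V$ calls for small cells, while noise calls for many samples in each cell. The procedure of Section 3 splits the target so that small cells receive only parts of small amplitude.

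Two standard martingale inequalities will be used.

**Theorem 1:** Let $\chi_t$ be adapted to a filtration $\mathcal F_t$.

(a) Suppose that, given $\mathcal F_t$, the variable $\chi_{t+1}$ has mean zero and lies in an interval of length $a$. If $I_t\in\{0,1\}$ is adapted and $\sum_t I_t\le\ell$, then for $y>0$

$$\Pr\Big\{\Big|\sum_t I_t\chi_{t+1}\Big|>\ell y\Big\}\le2\exp(-2\ell y^2/a^2).$$

(b) If $0\le\chi_t\le a$, then with probability at least $1-\delta$, for every $T$,

$$\sum_{t\le T}E[\chi_{t+1}|\mathcal F_t]\le\gamma^{-1/2}\sum_{t\le T}\chi_{t+1}+C_\gamma\,a\log(1/\delta).$$

Part (a) is the Azuma–Hoeffding inequality. Part (b) is Ville's inequality for the supermartingale $\exp\{a^{-1}\sum_{t\le T}((1-e^{-\beta})E[\chi_{t+1}|\mathcal F_t]-\beta\chi_{t+1})\}$, with $\beta>0$ small.

## 3. DISCRETIZATION PROCEDURE

Assumptions B.1–B.3 are those of [S], required only on $Z$. Assumption B.4 specifies the dimension. The controller knows $Z$, $\gamma$ and the constants $F\ge0$ and $L,M,K,d,C_Z>0$.

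**B.1:** For all $x,x'$ and $u\in U(x)$, some $u'\in U(x')$ satisfies $|u-u'|\le F|x-x'|$.

**B.2:** For every $w$, $f(\cdot,w)$ is $L$-Lipschitz and $g(\cdot,w)$ is $M$-Lipschitz.

**B.3:** $\int|p(w|z)-p(w|z')|\,dw\le K|z-z'|$.

**B.4:** For $0<h\le1$, the set $Z$ can be covered by $C_Zh^{-d}$ balls of radius $h$.

Define

$$\lambda=L(1+F),\qquad D=\max\Big\{d+2,\ \frac{d\log\lambda}{\log(1/\gamma)}\Big\}.\tag{1}$$

For the algorithm and its analysis, increase $L$ if necessary until $\lambda^d=\gamma^{-D}$. This leaves $D$ unchanged and gives $\mu:=\gamma\lambda>1$. Put

$$a_j=B\gamma^j,\qquad\Lambda_j=\mu^j\max\Big\{B,\frac{(1+F)(M+KB)}{\mu-1}\Big\},\qquad\omega(\rho)=\inf_{j\ge0}(a_j+\Lambda_j\rho).$$

The function $\omega$ is nondecreasing and concave, with $\omega(0+)=\omega(0)=0$. Hence it is subadditive.

Call $V:S\to[0,B]$ *regular* if $|V(x)-V(y)|\le\omega(|x-y|)$ for all $x,y$. For regular $V$ define

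$$V^{[j]}(x)=\sup_y\{V(y)-\Lambda_j|x-y|\}.$$

This function is $\Lambda_j$-Lipschitz, nondecreasing in $V$ and nonincreasing in $j$. It satisfies $V\le V^{[j]}\le\min\{B,V+a_j\}$.

**Grids.** For each $J=1,2,\dots$ a *hierarchy* of nested partitions of $Z$ is formed, with levels $j=0,\dots,J$.

Let $h_j=(1-1/\mu)a_J/(2\Lambda_j)$. Choose as level-$j$ nodes a maximal set of points that are more than $h_j$ apart. Send each point of $Z$ to its nearest level-$J$ node, and each level-$j$ node to its nearest level-$(j-1)$ node, breaking ties by a fixed order. A level-$j$ *cell* is a nonempty set of all points sent to one level-$j$ node. Its *parent* is the level-$(j-1)$ cell containing it.

Each point is within $h_j+\dots+h_J\le a_J/(2\Lambda_j)$ of its level-$j$ node. Thus level-$j$ cells have diameter at most $a_J/\Lambda_j$. By B.4 their number is at most a constant times $(\Lambda_j/a_J)^d$.

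**Stages.** Fix $\delta\in(0,1)$ and a constant $\eta_0\in(0,1/16]$, to be chosen in Theorem 6. Let $N$ be the total number of cells in hierarchy $J$. In that hierarchy put

$$\eta=\eta_0J^{-D-1},\qquad n_0=\lceil1/\eta\rceil,\qquad n_{i+1}=\lceil(1+\eta)n_i\rceil,\qquad\iota=\log\frac{2^{J+5}N}{\eta\gamma^{2J}\delta}.\tag{2}$$

A level-$j$ cell runs stages $i=j,j+1,\dots$. Stage $i$ consists of the visits to the cell numbered $n_i,\dots,n_{i+1}-1$. Its length is $\ell=n_{i+1}-n_i\ge\eta n_i$, and its bonus is

$$b=(C_0+1)a_J+3a_j\sqrt{\iota/\ell},\qquad C_0=M+2L+3K.\tag{3}$$

A stage fixes a function $W$ when it opens and publishes a *record* $(W,q)$ when it closes. Suppose it opens at time $s$, when the value estimate is $V_s$. At level 0,

$$W=V_s^{[0]},\qquad q=b+\frac1\ell\sum_t\,[R_t+\gamma W(x_{t+1})],\tag{4}$$

where the sum runs over the visits of the stage. At level $j\ge1$, let $(W',q')$ be the latest record of the parent at time $s$. Then

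$$W=\max\{V_s^{[j]},\,W'-3a_{j-1}\},\qquad q=q'+b+\frac1\ell\sum_t\gamma(W-W')(x_{t+1}).\tag{5}$$

The summands in (4) and (5) are the targets of the stage.

**The algorithm.** Set $Q_0=B$ and $V_0=B$. At each time $t\ge1$:

1. Observe $x_t$ and apply a decision $u_t$ that maximizes $Q_{t-1}(x_t,\cdot)$.
2. Close every stage whose last visit was at time $t-1$. Let $Q_t(z)$ be the minimum of $B$ and all numbers $\max\{q,0\}$ published so far by cells containing $z$, in any hierarchy. Set
$$V_t(x)=\inf_y\Big\{\max_{u\in U(y)}Q_t(y,u)+\omega(|x-y|)\Big\}.\tag{6}$$
3. Count the visit $z_t$ in every cell containing it, and open the stages that begin with this visit.

The record needed in (5) exists. When a level-$j$ cell opens a stage, its parent has had at least $n_j-1$ earlier visits, so it has closed stage $j-1$.

Only finitely many hierarchies have opened a stage by time $t$. Thus $Q_t$ takes finitely many values and the maxima are attained. Both $Q_t$ and $V_t$ are nonincreasing in $t$, and $V_t$ is regular.

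The bounds improve when few decisions are nearly optimal. This is measured by an exponent $\nu\in[0,d]$, which the algorithm does not need to know.

**B.5:** For $\rho>0$ and $0<h\le\min\{1,\rho\}$, the points within distance $\rho$ of $\{z:\Delta(z)\le\rho\}$ can be covered by $C_\nu\rho^\nu h^{-d}$ balls of radius $h$.

By B.4, *this always holds with $\nu=0$*. For subsets of $\mathbb R^d$ it holds when $\{\Delta\le\rho\}$ can be covered by $O(\rho^{\nu-d})$ balls of radius $\rho\le1$, which is the usual zooming condition.

## 4. CONVERGENCE ANALYSIS

Assumptions B.1–B.4 hold throughout. Constants $C$ depend only on $\gamma$ and the constants in B.1–B.4. Constants $C'$ may also depend on $\eta_0$, on $C_\nu$, and on an integer $i_0$ chosen below. Put $l_\delta=\log(2/\delta)$, so that $1\le\iota\le C'Jl_\delta$.

The first statement is a version of the regularity estimates in [S] and in Bernstein and Shimkin (2010).

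**Theorem 2:** The function $r$ is $(M+K)$-Lipschitz. If $\varphi$ is $\Lambda$-Lipschitz, then $P\varphi$ is $(L+K)\Lambda$-Lipschitz. The function $V^*$ is regular.

*Proof:* Changing first the argument of $f$ and then the density gives

$$|P\varphi(z)-P\varphi(z')|\le(L\Lambda+K\operatorname{osc}\varphi)|z-z'|,$$

where $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi\le\Lambda$. The same argument applies to $r$.

Let $\bar V_j$ be the optimal $j$-stage value function and $l_j$ its Lipschitz constant. Then $l_0=0$, and B.1 gives $l_{j+1}\le(1+F)(M+KB)+\mu l_j$. Hence $l_j\le\Lambda_j$. Since $0\le V^*-\bar V_j\le a_j$, it follows that $|V^*(x)-V^*(y)|\le a_j+\Lambda_j|x-y|$ for every $j$. Q.E.D.

A level-$j$ record is built on a chain of records at levels $0,\dots,j$. Denote their bonuses by $b_0,\dots,b_j$.

**Theorem 3:** With probability at least $1-\delta/2$, every record $(W,q)$ satisfies, at every point $z$ of its cell,

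$$0\le q-r(z)-\gamma PW(z)\le2(b_0+\dots+b_j).\tag{7}$$

On this event $Q_t\ge Q^*$ and $V_t\ge V^*$ for all $t$.

*Proof:* By induction on the level, the function $W$ of a level-$j$ stage is $\Lambda_j$-Lipschitz. In (5), the parent's stage opened at a time $s'\le s$, so $W'\ge V_{s'}^{[j-1]}\ge V_s^{[j]}$. Therefore $W'-3a_{j-1}\le W\le W'$. It follows that at every level, including level 0, the targets lie in an interval of length $3a_j$.

Given $\mathcal F_t$, a target has mean $\Phi(z_t)$, where $\Phi=r+\gamma PW$ at level 0 and $\Phi=\gamma P(W-W')$ otherwise. By Theorem 2, $\Phi$ is $C_0\Lambda_j$-Lipschitz. It thus varies by at most $C_0a_J$ over the cell.

Apply Theorem 1(a) to stage $i$ of a fixed cell, with $y=a_J+3a_j\sqrt{\iota/\ell}$. Use $a_J/a_j\ge\gamma^J$ and $\ell\ge\eta(i+1)$. The probability that the stage closes with an average target farther than $b$ from $\Phi(z)$, for some $z$ in the cell, is then at most

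$$2\exp\{-2\iota-\tfrac29\eta(i+1)\gamma^{2J}\}.$$

The sum over $i$ is at most $9e^{-2\iota}/(\eta\gamma^{2J})$. By (2), the sum over all cells and hierarchies is at most $\delta/2$. Along a chain the functions $\Phi$ add up to $r+\gamma PW$, which proves (7).

Finally, suppose $V_s\ge V^*$ for all $s<t$. Every record published by time $t$ then has $W\ge V^*$, so (7) gives $Q_t\ge Q^*$. Equation (6) and the regularity of $V^*$ give $V_t\ge V^*$. Q.E.D.

This proof places no condition on where the visits fall inside a cell. Aliasing is paid for by the term $C_0a_J$ in the bonus.

The ages of the records are considered next. Fix a hierarchy $J$, and let $n_\Gamma(s)$ be the number of visits to a cell $\Gamma$ at times up to and including $s$.

Let $j(t)$ be the largest level at which the cell containing $z_t$ has published a record by time $t-1$. Put $j(t)=-1$ if there is none. Take the latest such record of that cell, and let $s_0(t)\le\dots\le s_{j(t)}(t)$ be the opening times in its chain. For $j(t)<j\le J+1$ put $s_j(t)=t$.

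**Theorem 4:** Let $\Gamma$ be a level-$j$ cell, and let $H\ge0$ be a nonincreasing function on its visiting times. Then, on every trajectory and for every $T$,

$$\sum_{t\le T:\,z_t\in\Gamma}H(s_j(t))\le(1+16\eta J)\sum_{t\le T:\,z_t\in\Gamma}H(t).\tag{8}$$

*Proof:* Put $\kappa=(1+2\eta)^2$. Since $\eta n_i\ge1$, one has $n_{i+1}\le(1+2\eta)n_i$. For $z_t\in\Gamma$,

$$n_\Gamma(s_{j+1}(t))\le\kappa\,n_\Gamma(s_j(t)).\tag{9}$$

This is trivial for $j>j(t)$. Otherwise let $s_j(t)$ open stage $i$. Stage $i+1$ had not closed by time $s_{j+1}(t)-1$, since the latest record was used. Hence the left side is at most $n_{i+2}\le\kappa n_i$.

It will be shown by downward induction on $j$ that, for $\tau\le T$,

$$\#\{t\le T:z_t\in\Gamma,\ s_j(t)\le\tau\}\le\kappa^{J+1-j}\,n_\Gamma(\tau).\tag{10}$$

Let $\tau'\le T$ be the largest time with $n_\Gamma(\tau')\le\kappa n_\Gamma(\tau)$. By (9), every $t$ counted in (10) has $s_{j+1}(t)\le\tau'$. If $j=J$, there are at most $n_\Gamma(\tau')$ such $t$. If $j<J$, summing the induction hypothesis over the children of $\Gamma$ bounds their number by $\kappa^{J-j}n_\Gamma(\tau')$. This proves (10).

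Each set $\{H>y\}$ is an initial segment of the visiting times. Apply (10) to it and integrate over $y>0$. Since $\kappa^{J+1}\le e^{8\eta J}\le1+16\eta J$, inequality (8) follows. Q.E.D.

Note that $1+16\eta J\le2$. Now define

$$e_t=Q_{t-1}(z_t)-Q^*(z_t),\qquad p_t=P(V_t-V^*)(z_t).$$

On the event of Theorem 3 one has $p_t\ge0$, and the choice of $u_t$ gives $0\le\Delta_t\le e_t\le B$.

**Theorem 5:** Assume B.5, and put $C_1=6C_0+13$. On the event of Theorem 3, for each $J$ there are numbers $\xi_t\ge0$ such that

$$e_t\le\gamma p_t+C_1Ja_J+\xi_t,\tag{11}$$

and, for all $T$ and all $\rho\ge a_J$,

$$\sum_{t\le T:\,\Delta_t\le\rho}\xi_t\le32\eta_0J^{1-D}\sum_{t\le T}(p_t-a_J)^++C'l_\delta J^{D+3}\rho^\nu a_J^{1-D}.\tag{12}$$

*Proof:* Write $\varepsilon=a_J$ and $s_j=s_j(t)$. Define

$$\psi_{j,s}(x)=\inf_y\{(V_s-V^*)(y)+2\Lambda_j|x-y|\}.$$

This function is $2\Lambda_j$-Lipschitz and nonincreasing in $s$. Because $V_s$ and $V^*$ are regular,

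$$0\le\psi_{j,s}\le V_s-V^*\le\psi_{j,s}+2a_j.$$

Let $W_0,\dots,W_{j(t)}$ be the functions in the chain. The last inequality gives $V_{s_j}^{[j]}-V^*\le\psi_{j,s_j}+3a_j$. By (5) and induction on $j$,

$$W_j-V^*\le3a_j+\max_{i\le j}\psi_{i,s_i}\le3a_j+(V_t-V^*)+\sum_{i\le j}(\psi_{i,s_i}-\psi_{i,t}).$$

The current error $V_t-V^*$ appears only once, however long the chain is. Combining this with (7) gives

$$e_t\le\gamma p_t+3a_{j(t)}+\sum_{j\le j(t)}\big[P(\psi_{j,s_j}-\psi_{j,t})(z_t)+2b_j\big].\tag{13}$$

This also holds when $j(t)=-1$, since $a_{-1}\ge B$.

For a level-$j$ cell $\Gamma$, define two nonincreasing functions of its visiting times:

$$H_\Gamma(s)=\Big(\inf_{z\in\Gamma}P\psi_{j,s}(z)-\varepsilon\Big)^+,\qquad G_\Gamma(s)=\Big(3a_j\sqrt{\frac{\iota}{\eta\,n_\Gamma(s)}}-\varepsilon\Big)^+.$$

For $z_t\in\Gamma$, Theorem 2 gives $0\le P\psi_{j,s}(z_t)-H_\Gamma(s)\le(C_0+1)\varepsilon$. Also $H_\Gamma(t)\le(p_t-\varepsilon)^+$. For $j\le j(t)$, equation (3) gives $b_j\le(C_0+2)\varepsilon+G_\Gamma(s_j)$. Hence (13) implies (11) with

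$$\xi_t=3a_{j(t)}\mathbf 1\{j(t)<J\}+\sum_{j=0}^J\big[H_{\Gamma_j}(s_j)-H_{\Gamma_j}(t)+2G_{\Gamma_j}(s_j)\big],$$

where $\Gamma_j$ is the level-$j$ cell containing $z_t$. The three kinds of terms are summed separately.

The differences of $H$ are nonnegative. By Theorem 4, their sum over all $t\le T$ and all levels is at most $16\eta J(J+1)\sum_{t\le T}(p_t-\varepsilon)^+$. This is bounded by the first term of (12).

For $v>0$ one has $\sum_{n\ge1}(v/\sqrt n-\varepsilon)^+\le2v^2/\varepsilon$. By Theorem 4, the terms $2G_\Gamma$ contribute at most $72a_j^2\iota/(\eta\varepsilon)$ for each level-$j$ cell.

If $j(t)=j-1<J$, the level-$j$ cell has no record by time $t-1$, so its count is at most $n_{j+1}\le4/\eta$. The first term of $\xi_t$ therefore contributes at most $12a_{j-1}/\eta\le Ca_j^2\iota/(\eta\varepsilon)$ for each level-$j$ cell.

In the last two contributions only cells that meet $\{\Delta\le\rho\}$ occur. Their nodes lie within distance $\rho$ of this set and are more than $h_j$ apart. By B.5 there are at most $C'\rho^\nu(\Lambda_j/\varepsilon)^d$ of them. Since $\mu^d=\gamma^{d-D}$ and $D\ge d+2$,

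$$(\Lambda_j/\varepsilon)^d\,a_j^2\le C\varepsilon^{-d}\gamma^{j(d+2-D)}\le C\varepsilon^{2-D}\qquad(0\le j\le J).$$

Summing over $j$ and using $\iota/\eta\le C'l_\delta J^{D+2}$ gives the second term of (12). Q.E.D.

The main result can now be proved.

**Theorem 6:** Assume B.1–B.4, and let $\nu$ be any exponent for which B.5 holds, for instance $\nu=0$. There is a choice of $\eta_0$, depending only on $\gamma$ and the constants in B.1–B.4, with the following property. From any initial state, with probability at least $1-\delta$, one has $0\le\Delta_t\le e_t$ for all $t$ and

$$\sum_{t=1}^\infty(e_t-\varepsilon)^+\le C'\,\varepsilon^{1+\nu-D}\log^{2D+2}(2/\varepsilon)\,\log(2/\delta)\tag{14}$$

for all $\varepsilon\in(0,1]$. On this event $Q_{t-1}(z_t)-Q^*(z_t)\to0$, and for all $\varepsilon\in(0,1]$ and all $T$,

$$\#\{t\ge1:\Delta_t>\varepsilon\}\le C'\,\varepsilon^{-(D-\nu)}\log^{2D+2}(2/\varepsilon)\,\log(2/\delta),\tag{15}$$

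$$\sum_{t\le T}\Delta_t\le C'\,T^{1-1/(D-\nu)}\log^{2D+2}(2T)\,\log(2/\delta).\tag{16}$$

*Proof:* For a finite $T$ and integer $i$ put

$$X_i=\sum_{t\le T}(e_t-a_i)^+,\qquad Y_i=\sum_{t\le T}(p_t-a_i)^+.$$

Then $X_i=0$ for $i\le0$.

By (6) and the choice of $u_{t+1}$, one has $V_t(x_{t+1})\le Q_t(z_{t+1})$. Thus $(V_t-V^*)(x_{t+1})\le e_{t+1}$ on every trajectory. Since $V_t$ is $\mathcal F_t$-measurable, Jensen's inequality gives

$$(p_t-a_i)^+\le E[(e_{t+1}-a_i)^+|\mathcal F_t].$$

Apply Theorem 1(b) with failure probability $\delta2^{-i-1}$ for each $i\ge1$. With probability at least $1-\delta/2$, for all $i\ge1$ and all $T$,

$$Y_i\le\gamma^{-1/2}X_i+Ci\,l_\delta.\tag{17}$$

Assume from now on that this event and that of Theorem 3 occur.

Given $i\ge1$, let $J$ be the least positive integer with $C_1Ja_J\le(1-\gamma)a_i$. Then $i<J\le Ci$, and minimality gives $a_i/a_J\le CJ$. Fix an integer $i_0\ge1$ and put $\rho=2a_{i-i_0}$.

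If $\Delta_t\le\rho$, then (11) gives $(e_t-a_i)^+\le\gamma(p_t-a_i)^++\xi_t$. If $\Delta_t>\rho$, then $e_t>\rho$, so $e_t\le2(e_t-a_{i-i_0})^+$. Sum over $t\le T$ and use (12) and (17). With $\phi_i=i^{2D+2}a_i^{1+\nu-D}$, the result is

$$(1-\sqrt\gamma)X_i\le2X_{i-i_0}+32\gamma^{-1/2}\eta_0J^{1-D}X_J+C'l_\delta\phi_i.\tag{18}$$

Because $1\le D-1-\nu\le D-1$,

$$\phi_J\le CJ^{D-1}\phi_i,\qquad\phi_{i-i_0}\le\gamma^{i_0}\phi_i\quad(i>i_0).$$

The number $X=\sup_{i\ge1}X_i/\phi_i$ is finite, since $X_i\le BT$ and $\phi_i$ is bounded away from zero. Inequality (18) yields

$$(1-\sqrt\gamma)X\le(2\gamma^{i_0}+C\eta_0)X+C'l_\delta.$$

Here $C$ does not depend on $i_0$, $\eta_0$ or B.5. Choose $i_0$ and $\eta_0$ so that $2\gamma^{i_0}+C\eta_0\le(1-\sqrt\gamma)/2$. Then $X\le C'l_\delta$ for every $T$.

Let $T\to\infty$ and take the least $i$ with $a_i\le\varepsilon$. This proves (14), which implies $e_t\to0$. Inequality (15) follows from (14) at $\varepsilon/2$. Inequality (16) follows from $\Delta_t\le\varepsilon+(e_t-\varepsilon)^+$ with $\varepsilon=T^{-1/(D-\nu)}$. Q.E.D.

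The same bound holds for the learner's whole future return.

**Corollary:** Let $v_t=E[\sum_{n\ge0}\gamma^nR_{t+n}|\mathcal F_t]$. Under the assumptions of Theorem 6, with probability at least $1-2\delta$, the bound (15) holds for $\#\{t:V^*(x_t)-v_t>\varepsilon\}$ and all $\varepsilon\in(0,1]$, with a larger constant.

*Proof:* The Bellman equation gives $V^*(x_t)-v_t=E[\sum_n\gamma^n\Delta_{t+n}|\mathcal F_t]$. For $i\ge1$ put $A_t=\sum_{n<i}\gamma^n(\Delta_{t+n}-a_i)^+$. This variable is at most $B^2$ and is $\mathcal F_{t+i}$-measurable. Moreover

$$V^*(x_t)-v_t\le2Ba_i+E[A_t|\mathcal F_t].$$

Apply Theorem 1(b) to each residue class of $t$ modulo $i$, with failure probability $\delta2^{-i}/i$. With probability at least $1-\delta$, for all $i$,

$$\sum_tE[A_t|\mathcal F_t]\le C\sum_t(\Delta_t-a_i)^++Ci^2l_\delta.$$

Take the least $i$ with $4Ba_i\le\varepsilon$. Each counted $t$ contributes at least $\varepsilon/2$ to the left side, and (14) bounds the right side. Q.E.D.

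It remains to show that the exponent $D$ cannot be lowered. From here on $L$ has its original value.

**Theorem 7:** Fix $\gamma\in(0,1)$, $L,M,K>0$, $F\ge0$ and integers $k,m\ge1$. Let $S=[0,1]^k$ and $U(x)=Fx^{(1)}\mathbf e+[0,1]^m$, with maximum norms, where $x^{(1)}$ is the first coordinate and $\mathbf e$ the first unit vector. Put $d=k+m$.

There are $c_*,C_*>0$ with the following property. For every learning algorithm and every sufficiently small $\varepsilon$, there are a problem satisfying B.1–B.4 and an initial state such that

$$\Pr\Big\{\#\{t\le C_*\varepsilon^{-D}\log(1/\varepsilon):\Delta_t>\varepsilon\}\ge c_*\varepsilon^{-D}\Big\}\ge\tfrac13.$$

In particular, for large $T$ the worst-case expected regret is at least a constant times $(T/\log T)^{1-1/D}$.

*Proof:* One good decision is hidden at each of many states, as in the bandit lower bound of Auer *et al.* (2002).

Write $u=Fx^{(1)}\mathbf e+v$ with $v\in[0,1]^m$. Let $1/h$ be a large even integer. Divide $[1/2,1]^k$ into $N_s=(2h)^{-k}$ cubes of side $h$, with centres $x^i$. Divide $[0,1]^m$ into $N_u=h^{-m}$ cubes of side $h$, with centres $v^a$. A map $\sigma$ assigns a decision cube to each state cube. Put

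$$\theta(z)=\sum_i\Big(1-\frac2h\max\{|x-x^i|,\,|v-v^{\sigma(i)}|\}\Big)^+.$$

Then $0\le\theta\le1$, the function $h\theta$ is $2(1+F)$-Lipschitz, and $\theta=0$ when $x^{(1)}\le1/2$. The initial state is a fixed centre. Let $c\in(0,1/4]$ be a small constant. Assumptions B.1 and B.4 hold for this choice of $Z$.

*Case I: $D=d+2$.* The next state is a uniformly chosen centre. The reward is an independent Bernoulli variable with mean $1/2+ch\theta(z)$. Taking these two variables as the noise, B.2 is trivial and B.3 holds for small $c$. At $x^i$, every decision outside the interior of cube $\sigma(i)$ has loss $ch$. Put $\zeta=h^2$.

*Case II: $D>d+2$.* Here $\lambda>1$ and $D=d/\alpha$, where $\gamma\lambda^\alpha=1$ and $0<\alpha<1$. A repelling fixed point, as in the examples of Harder and Peitz (2024), will amplify a small displacement. Put

$$s=\frac{x^{(1)}+u^{(1)}}{1+F}=x^{(1)}+\frac{v^{(1)}}{1+F},\qquad\pi=c\min\{1,(4x^{(1)}-1)^+\}.$$

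The noise selects one of three moves:

- with probability $1-2\pi$, an *expansion* to $\min\{\lambda s,1/2\}\,\mathbf e$;
- with probability $\pi$, a *restart* at a uniformly chosen centre;
- with probability $\pi$, a jump to $ch(2-\theta(z))\,\mathbf e$.

The expansion is $L$-Lipschitz. For small $c$ the jump is also $L$-Lipschitz and B.3 holds. Define

$$\Theta(y)=(ch)^\alpha[2^\alpha-(2-y)^\alpha],\qquad\Delta_h=\gamma c\,\Theta(1),$$

$$\tilde r=-\min\{s,\tfrac12\}^\alpha+\gamma(1-2\pi)\min\{\lambda s,\tfrac12\}^\alpha+\gamma\pi[2^{-\alpha}-\Delta_h+(2ch)^\alpha].$$

The function $\tilde r$ does not depend on $\sigma$. It vanishes for $s\le1/(4\lambda)$, because $\gamma\lambda^\alpha=1$. It is therefore bounded and Lipschitz, uniformly in $h$. The reward $g=1/2+c'\tilde r$ lies in $[0,1]$ and satisfies B.2 for a small constant $c'>0$.

Consider

$$\tilde Q(z)=-\min\{s,\tfrac12\}^\alpha+\gamma c\,\Theta(\theta(z)),\qquad\tilde V(x)=\max_u\tilde Q(x,u).$$

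Then $\tilde V(x)=-(x^{(1)})^\alpha$ for $x^{(1)}\le1/2$, and $\tilde V=-2^{-\alpha}+\Delta_h$ at every centre. Substituting these values, and using $\pi=c$ wherever $\theta>0$, gives $\tilde Q=\tilde r+\gamma P\tilde V$. Hence $Q^*=B/2+c'\tilde Q$. At $x^i$, every decision outside the interior of cube $\sigma(i)$ has loss $c'\Delta_h$, a constant multiple of $h^\alpha$. Put $\zeta=1$.

*Visits to the centres.* In Case II every reachable state is a centre or has $ch\le x^{(1)}\le1/2$. From a state of the second kind, whatever the decisions, $O(\log(1/h))$ consecutive expansions lead to $x^{(1)}=1/2$. Expansions from $x^{(1)}\le1/4$ are certain. The others are bounded in number and have probability at least $1/2$ each. From $x^{(1)}\ge1/2$ a restart has probability $c$.

Thus, in both cases, every block of $C\log(1/h)$ steps contains a visit to $x^i$ with conditional probability at least $1/(CN_s)$. Put $n=\lfloor N_u/(16\zeta)\rfloor$. By Markov's inequality, $x^i$ is visited $n$ times by time $T_h=\lceil CnN_s\log(1/h)\rceil$ with probability at least $0.9$, for a suitable $C$. This remains true if the $i$th term of $\theta$ is deleted.

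*Finding the good decision.* Fix $i$ and the other values of $\sigma$. Let $\mathbb P_a$ be the law of the process when $\sigma(i)=a$. Let $\mathbb P_0$ be its law when the $i$th term of $\theta$ is deleted. Stop after the decision at the $n$th visit to $x^i$, or at time $T_h$ if that is earlier.

Let $m_a$ count the decisions at $x^i$ in the interior of cube $a$ up to the stop. Then $\sum_am_a\le n$. Only these decisions have different consequences under $\mathbb P_0$ and $\mathbb P_a$. The total variation distance between the stopped laws is at most $\sqrt{\zeta E_0m_a}$. In Case I this follows from the chain rule for relative entropy and Pinsker's inequality. In Case II the distance is at most $\mathbb P_0(m_a\ge1)\le\sqrt{E_0m_a}$. Its average over $a$ is therefore at most $\sqrt{\zeta n/N_u}\le1/4$.

Let $A_{i,a}$ be the event that $n$ visits occur by time $T_h$ and $m_a\le n/2$. At most one $a$ has $m_a>n/2$. Hence, for small $h$,

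$$\frac1{N_u}\sum_a\mathbb P_a(A_{i,a})\ge0.9-\frac1{N_u}-\frac14\ge\frac12.$$

For uniformly random $\sigma$, the expected fraction of indices $i$ for which $A_{i,\sigma(i)}$ occurs is thus at least $1/2$. So for some $\sigma$ this fraction is at least $1/4$ with probability at least $1/3$. On that event at least $nN_s/8$ decisions up to time $T_h$ incur the loss computed above.

Choose $h$ so that this loss lies in $(\varepsilon,2\varepsilon]$. In both cases $nN_s$ is of order $h^{-d}/\zeta$, which is of order $\varepsilon^{-D}$. This proves the first claim. The second follows by taking $\varepsilon$ to be a large constant times $(\log T/T)^{1/D}$. Q.E.D.

## 5. DISCUSSIONS

For the Lipschitz problems of [S] on Euclidean cubes, Theorems 6 and 7 determine the worst-case number of on-line mistakes up to constant and logarithmic factors. Expansion does not change the exponent as long as $\gamma^{d+2}\lambda^d\le1$, although $V^*$ may already fail to be Lipschitz in this range. Beyond it the exponent is $d/\alpha$, which is just that of the number of cells on the finest grid. Noise then adds nothing to the exponent.

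The gain comes from the Lipschitz continuity of the transitions and cannot be obtained from the smoothness of $Q^*$ alone. To see this, replace $ch\theta$ by $ch^\alpha\theta$ in Case I of Theorem 7. Then $Q^*$ is $\alpha$-Hölder uniformly in $h$, but B.3 no longer holds uniformly. The same proof, with $\zeta=h^{2\alpha}$, forces a number of mistakes of order $\varepsilon^{-d/\alpha-2}$. For $d=2$ and $\alpha=1/2$ this exponent is 6, whereas $D=4$.

The results concern a modified algorithm, and nothing is claimed about the unmodified recursion on one fixed grid. Convergence holds with probability at least $1-\delta$ and along the trajectory. It cannot hold on all of $Z$ in general, since some states may be unreachable.

Only transitions are counted, and the cost of storing the records and evaluating (6) is not analysed. The logarithmic factors and the dependence of the constants on $\gamma$ have not been optimized. The matching lower bound is proved only for the worst case, $\nu=0$.

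## REFERENCES

[S] The source paper: an IFAC proceedings paper on the convergence of the discretization procedure in Q-Learning. Its title and authors are missing from the available copy.

Auer, P., N. Cesa-Bianchi, Y. Freund and R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, **32**.

Belomestny, D. (2026). When does noise make optimal planning easier? arXiv:2612.32437.

Bernstein, A. and N. Shimkin (2010). Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains. *Machine Learning*, **81**.

Bertsekas, D. P. (1975). Convergence of discretization procedures in dynamic programming. *IEEE Trans. Automat. Control*, **20**.

Cao, T. and A. Krishnamurthy (2020). Provably adaptive reinforcement learning in metric spaces. arXiv:2006.10875.

Chow, C.-S. and J. N. Tsitsiklis (1991). An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control*, **36**.

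Dann, C., T. Lattimore and E. Brunskill (2017). Unifying PAC and regret: uniform PAC bounds for episodic reinforcement learning. *NeurIPS*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, **56**.

Harder, H. and S. Peitz (2024). On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

Kara, A. D., N. Saldi and S. Yüksel (2023). Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Machine Learning Research*, **24**.

Kara, A. D. and S. Yüksel (2024). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

Maran, D., A. M. Metelli, M. Papini and M. Restelli (2024). No-regret reinforcement learning in smooth MDPs. *ICML*.

Pazis, J. and R. Parr (2013). PAC optimal exploration in continuous space Markov decision processes. *AAAI*.

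Sinclair, S. R., S. Banerjee and C. L. Yu (2019). Adaptive discretization for episodic reinforcement learning in metric spaces. arXiv:1910.08151.

Tang, R. and Y. Yang (2025). Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Watkins, C. J. C. H. (1989). *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.

Yang, L. F., C. Ni and M. Wang (2019). Learning to control in metric space with optimal regret. arXiv:1905.01576.

Zhang, Z., Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

Zhang, Z., Y. Zhou and X. Ji (2021). Model-free reinforcement learning: from clipped pseudo-regret to sample complexity. *ICML*.
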